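\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbR}{\mathbb{R}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}

\title{\LARGE \bf A Sharp Greedy Bound for Finite-Horizon String Optimization without GO-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the maximization of a $K$-submodular function over strings of at most $K$ actions. Liu, Chong, and Pezeshki proved that the greedy strategy attains the factor $(1/\eta)(1-(1-\eta/K)^K)$, where $\eta$ is a curvature. They assume $K$-GO-concavity, a system of $K-1$ inequalities that refer to the unknown optimal strategy. We show that any of these inequalities can be replaced by a postfix inequality that stays inside the horizon and does not refer to the optimal strategy. The resulting factor equals theirs when no inequality is replaced, and it is at least $1/(1+e)$ even when all are replaced. In particular, the classical conditions of Streeter and Golovin give a constant factor when imposed on feasible strings alone. Under our hypothesis, the constant $1/(1+e)$ is best possible, both for the greedy strategy and for any algorithm that makes subexponentially many evaluations. If the hypothesis is relaxed by a fixed curvature $\delta>0$, the worst-case factor falls to $(1+o(1))\ln\ln K/(\delta\ln K)$. We apply the bound to task assignment and measurement problems with interference.
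\end{abstract}

\section{Introduction}

Many sequential decision problems, such as scheduling agents or sensors, ask for the best ordered list of actions within a fixed number of stages. Let $\bbA$ be the action set, $\bbA^*$ the set of finite strings over $\bbA$, and $f:\bbA^*\to\bbR$ an objective with $f(\varnothing)=0$. For a horizon $K\ge2$, the problem is
\begin{align}
\text{maximize } & f(M)\nonumber\\
\text{subject to } & M\in\bbA^*,\ |M|\le K.\label{eq:problem}
\end{align}
The number of feasible strings is exponential in $K$. A common substitute for an exact solution is the \emph{greedy strategy}, which appends an action of largest immediate gain at every stage. We want to know what fraction of the optimal value it guarantees.

For submodular set functions, the classical answers are in \cite{NWF} and \cite{CC}. Versions for strings appear in \cite{SG}, \cite{AM}, and \cite{ZCPM}; see \cite{survey} for a survey. Streeter and Golovin \cite{SG} obtain the factor $1-e^{-1}$ from prefix monotonicity, diminishing returns, and postfix monotonicity. This analysis uses strings of length up to $2K-1$, on which $f$ may be badly behaved or undefined. Liu, Chong, and Pezeshki \cite{LCP} obtain the same factor from conditions on feasible strings only. They restrict the first two conditions to the horizon and replace the third by \emph{$K$-GO-concavity}.

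That replacement has a drawback. $K$-GO-concavity is a quantitative comparison with the optimal strategy at every stage, and the optimal strategy is unknown. The direct alternative is to restrict postfix monotonicity to the horizon as well. To our knowledge, no guarantee better than $1/K$ has been established for the resulting class of objectives.

In this paper, we allow each stage to satisfy either the GO-concavity inequality or a postfix inequality inside the horizon. This hypothesis is implied by that of \cite{LCP} and also by that of \cite{SG}. Theorem~\ref{thm:main} gives a bound that contains the bounds of \cite{LCP} and never falls below $1/(1+e)\approx0.269$. Theorem~\ref{thm:curv} gives further bounds in terms of curvature. Theorem~\ref{thm:sharp} shows that $1/(1+e)$ cannot be improved under our hypothesis, and that no constant factor survives a fixed increase in the permitted curvature. Two applications show how to check the hypothesis from the model parameters.

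\section{Review of Related Work}

This section fixes notation and recalls the bounds with which we compare ours.

\subsection{Strings and Curvature}

We write $|M|$ for length, $M\oplus N$ for concatenation, and $M\preceq N$ when $M$ is a prefix of $N$. The \emph{gain} of an action $a$ at $M$ is
\[
\Delta(a\,|\,M)=f(M\oplus(a))-f(M).
\]
The function $f$ is \emph{string submodular} if
\begin{equation}\label{eq:sub}
\Delta(a\,|\,M)\ge\Delta(a\,|\,N)\ge0
\end{equation}
for all $a$ and all $M\preceq N$. It is \emph{$K$-submodular} \cite{LCP} if \eqref{eq:sub} is required only for $|N|\le K-1$. It is \emph{postfix monotone} if $f(M\oplus N)\ge f(N)$ for all $M$ and $N$. The \emph{total backward curvature} \cite{ZCPM} is the least $\sigma$ such that $f((a)\oplus N)-f(N)\ge(1-\sigma)f((a))$ for all $a$ and $N$.

\subsection{Bounds for the Greedy Strategy}

Fix an optimal strategy $O_K=(o_1,\ldots,o_K)$ and a greedy strategy $G_K=(g_1,\ldots,g_K)$. Thus $g_i$ maximizes $\Delta(\cdot\,|\,G_{i-1})$, where $G_i=(g_1,\ldots,g_i)$ and $G_0=\varnothing$. Ties may be broken arbitrarily. We assume that both strategies exist and that $f(O_K)>0$.

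Let $\bar O_{K-i}=(o_{i+1},\ldots,o_K)$. For $1\le i\le K-1$, define $\eta_i$ by
\begin{multline}\label{eq:eta}
f(G_i\oplus\bar O_{K-i})-f(G_i)\\
=\frac{K-i}{K}\bigl(f(O_K)-\eta_if(G_i)\bigr).
\end{multline}
The curvature of \cite{LCP} is $\eta=\max_i\eta_i$, and \emph{$K$-GO-concavity} is the condition $\eta\le1$.

\begin{Theorem}[\cite{SG}, \cite{ZCPM}]\label{thm:old1}
Let $f$ be string submodular and postfix monotone, with total backward curvature $\sigma\in(0,1]$. Then
\[
f(G_K)\ge\frac1\sigma\left(1-\left(1-\frac\sigma K\right)^K\right)f(O_K).
\]
\end{Theorem}

\begin{Theorem}[\cite{LCP}]\label{thm:old2}
Let $f$ be $K$-submodular with $\eta\in(0,1]$. Then
\[
\frac{f(G_K)}{f(O_K)}\ge\frac1\eta\left(1-\left(1-\frac\eta K\right)^K\right)>\frac{1-e^{-\eta}}{\eta}.
\]
\end{Theorem}

Three later works also seek bounds that use only feasible arguments. Liu \emph{et al.}~\cite{ADP} extend Theorem~\ref{thm:old2} to prefix-monotone functions. Their factor is $(1/\eta')(1-(1-\eta'(1-\sigma')/K)^K)$, where $\sigma'\in[0,1]$ is a forward curvature and $\eta'\ge\eta$ is obtained by maximizing over all strings of length $K$ in place of $O_K$. Van Over \emph{et al.}~\cite{VLCP} give a computable bound that dominates greedy-curvature bounds of \cite{CC}. For problem \eqref{eq:problem}, their factor is $f(G_K)/(Kf(G_1))$. We will see that both factors can tend to zero on objectives for which ours is constant. For set functions, \cite{EXT} obtains the classical bounds when the objective has a monotone submodular extension beyond the feasible sets, which need not exist.

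Our proofs borrow from \emph{online bidding}, where one submits increasing bids until an unknown threshold is reached and pays their sum. Randomly shifted powers of $e$ form a folklore $e$-competitive strategy, and Chrobak \emph{et al.}~\cite{CKNY} proved it optimal using harmonic weights. We use both ingredients. What is new is the reduction of the greedy analysis to bidding, and a family of string objectives showing that the reduction is asymptotically lossless.

\section{Main Results}

We begin with three definitions, all of which concern strings of length at most $K$.
\begin{itemize}
\item[i.] $f$ is \emph{$K$-postfix monotone} if $f(M\oplus N)\ge f(N)$ whenever $|M|+|N|\le K$.
\item[ii.] For $1\le i\le K-1$, the \emph{backward curvature at stage $i$} is
\[
\sigma_i=\sup_{|N|\le K-i}\left\{1-\frac{f(G_i\oplus N)-f(N)}{f(G_i)}\right\}.
\]
We put $\hat\sigma=\max_i\sigma_i$.
\item[iii.] The \emph{mixed curvature} is
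\[
\kappa=\max_{1\le i\le K-1}\min\{\eta_i,\sigma_i\}.
\]
\end{itemize}
Clearly $\kappa\le\min\{\eta,\hat\sigma\}$. The condition $\kappa\le1$ says that each stage $i$ satisfies either $\eta_i\le1$ or the postfix inequality
\[
f(G_i\oplus N)\ge f(N)\quad\text{for all }|N|\le K-i.
\]
Hence it follows from $K$-GO-concavity, and it also follows from $K$-postfix monotonicity.

Let $\rho_i=f(G_i)-f(G_{i-1})$ for $1\le i\le K$, and set $\rho_{K+1}=0$. If $f$ is $K$-submodular, every gain made after the prefix $G_i$ is at most $\rho_{i+1}$. So, whenever $G_i\preceq M'\preceq M$ and $|M|\le K$,
\begin{equation}\label{eq:basic}
0\le f(M)-f(M')\le(|M|-|M'|)\rho_{i+1}.
\end{equation}
In particular, $\rho_1\ge\cdots\ge\rho_K\ge0$ and $f(O_K)\le K\rho_1$. Thus $f(G_i)>0$ for $i\ge1$, and the curvatures are well defined. Combining \eqref{eq:eta} and \eqref{eq:basic} gives the inequality used in \cite{LCP}:
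\begin{equation}\label{eq:step}
f(O_K)-\eta_if(G_i)\le K\rho_{i+1}.
\end{equation}

\begin{Theorem}\label{thm:main}
Let $f$ be $K$-submodular with $\kappa\le1$. Let $\bar\eta\in(0,1]$, and let $1\le i_1<\cdots<i_p\le K-1$ be any stages, possibly none, with $\eta_{i_k}\le\bar\eta$. Put $i_{-1}=-1$, $i_0=0$, $d_k=i_k-i_{k-1}$, and
\[
\beta=\frac1{\bar\eta}\left(1-\prod_{k=0}^p\left(1+\frac{\bar\eta\,d_k}{K-\bar\eta}\right)^{-1}\right).
\]
Then
\[
f(G_K)\ge\max\left\{\frac1{1+e},\,\beta\right\}f(O_K).
\]
In particular, if $f$ is $K$-submodular and $K$-postfix monotone, every greedy strategy attains the factor $1/(1+e)$.
\end{Theorem}

\begin{proof}
For later use, we carry out the first two steps for arbitrary $\kappa$, with $\delta=\max\{\kappa-1,0\}$.

\emph{Step 1: Comparing two stages.}
Let
\[
W_i=\sup\{f(M):G_i\preceq M,\ |M|=K\}
\]
be the best value still available after $i$ greedy stages. Then $W_0=f(O_K)$, $W_K=f(G_K)$, and $f(G_i)\le W_i\le f(O_K)$. We claim that for $0\le i<j\le K$,
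\begin{equation}\label{eq:link}
W_i-W_j\le j\rho_{i+1}+\delta f(G_j).
\end{equation}

If $i+j\ge K$, then \eqref{eq:basic} gives
\[
W_i\le f(G_i)+(K-i)\rho_{i+1}\le W_j+j\rho_{i+1}.
\]
Otherwise $j\le K-1$, so $\sigma_j\le1+\delta$ or $\eta_j\le1+\delta$.

Suppose that $\sigma_j\le1+\delta$. Take any $M$ of length $K$ with $G_i\preceq M$, and delete its last $j$ actions to obtain $M'$. Because $K-j>i$, we still have $G_i\preceq M'$. The string $G_j\oplus M'$ has length $K$, so
\begin{align*}
W_j\ge f(G_j\oplus M')&\ge f(M')-\delta f(G_j)\\
&\ge f(M)-j\rho_{i+1}-\delta f(G_j),
\end{align*}
where the last inequality is \eqref{eq:basic}. Taking the supremum over $M$ proves \eqref{eq:link}.

Suppose instead that $\eta_j\le1+\delta$. By \eqref{eq:eta} and \eqref{eq:step},
\begin{align*}
W_j&\ge f(G_j\oplus\bar O_{K-j})\\
&=f(O_K)-(\eta_j-1)f(G_j)\\
&\qquad-\tfrac jK\bigl(f(O_K)-\eta_jf(G_j)\bigr)\\
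&\ge W_i-\delta f(G_j)-j\rho_{j+1}.
\end{align*}
Since $\rho_{j+1}\le\rho_{i+1}$, \eqref{eq:link} holds in this case too.

\emph{Step 2: Chaining the comparisons.}
Fix $R\ge2$ and let $\xi$ be uniform on $[0,1)$. Put $j_{-1}=0$ and
\[
j_k=\min\{\lfloor R^{k+\xi}\rfloor,K\},\qquad k=0,\ldots,k^*,
\]
where $k^*$ is the first index with $j_{k^*}=K$. These stages are strictly increasing, and $k^*+1\le2+\log_RK$. Summing \eqref{eq:link} over consecutive pairs yields
\begin{multline}\label{eq:chain}
f(O_K)-f(G_K)\le\sum_{k=0}^{k^*}j_k\,\rho_{j_{k-1}+1}\\
+\delta(2+\log_RK)f(G_K).
\end{multline}
Because $\rho_{i+1}=\sum_{t=i+1}^K(\rho_t-\rho_{t+1})$, the sum in \eqref{eq:chain} equals
\[
\sum_{t=1}^K(\rho_t-\rho_{t+1})Z_t,\qquad Z_t=\sum_{k:\,j_{k-1}<t}j_k.
\]
Here $Z_t$ is the cost of the bids $j_0,j_1,\ldots$ against the threshold $t$.

Every index $k$ in $Z_t$ satisfies $R^{k+\xi}<Rt$. For $k=0$ this holds because $t\ge1$. For $k\ge1$ it holds because $\lfloor R^{k-1+\xi}\rfloor=j_{k-1}<t$ and $t$ is an integer. Therefore
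\[
\mathbb{E}[Z_t]\le\int_0^{1+\log_Rt}R^y\,dy\le\frac{Rt}{\ln R}.
\]
The coefficients $\rho_t-\rho_{t+1}$ are nonnegative, and $\sum_tt(\rho_t-\rho_{t+1})=f(G_K)$. Taking expectations in \eqref{eq:chain}, we obtain
\begin{equation}\label{eq:master}
\frac{f(O_K)}{f(G_K)}\le1+\frac R{\ln R}+\delta\left(2+\frac{\ln K}{\ln R}\right).
\end{equation}
When $\kappa\le1$ we have $\delta=0$, and $R=e$ gives the factor $1/(1+e)$.

\emph{Step 3: Using the stages $i_1,\ldots,i_p$.}
Let $y_k=f(O_K)-\bar\eta f(G_{i_k+1})$, so that $y_{-1}=f(O_K)$. For $0\le k\le p$,
\[
f(O_K)-\bar\eta f(G_{i_k})\le K\rho_{i_k+1}.
\]
This follows from \eqref{eq:step} if $k\ge1$, and from $f(O_K)\le K\rho_1$ if $k=0$. Equivalently, $y_k\le(K-\bar\eta)\rho_{i_k+1}$. Since the greedy gains are nonincreasing,
\[
y_{k-1}-y_k\ge\bar\eta\,d_k\,\rho_{i_k+1}\ge\frac{\bar\eta\,d_k}{K-\bar\eta}\,y_k.
\]
Iterating gives $y_p\le(1-\bar\eta\beta)f(O_K)$. Hence $f(G_K)\ge f(G_{i_p+1})\ge\beta f(O_K)$.
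\end{proof}

We now turn to curvatures other than $1$.

\begin{Theorem}\label{thm:curv}
Let $f$ be $K$-submodular.
\begin{itemize}
\item[(a)] If $\hat\sigma\le s$ with $s\in(0,1]$, then
\[
f(G_K)\ge(1-s+s\ln s)f(O_K).
\]
\item[(b)] If $\kappa\le s$ with $s>1$ fixed, then, as $K\to\infty$ and uniformly in $f$,
\[
f(G_K)\ge(1-o(1))\frac{\ln\ln K}{(s-1)\ln K}\,f(O_K).
\]
\end{itemize}
\end{Theorem}

\begin{proof}
For (a), let $1\le j\le K-1$, and let $N$ consist of $K-j$ copies of $g_1$. Repeated use of $\sigma_1\le s$ gives $f(N)\ge(1-s)(K-j)\rho_1$. By \eqref{eq:basic}, $\sigma_j\le s$, and $f(G_j)\le j\rho_1$,
\begin{align*}
(K-j)\rho_{j+1}&\ge f(G_j\oplus N)-f(G_j)\\
&\ge f(N)-sf(G_j)\ge(K-j-sK)\rho_1.
\end{align*}
Thus $\rho_{j+1}\ge\rho_1\psi(j/K)$, where $\psi(t)=\max\{0,1-s/(1-t)\}$. The same is true for $j=0$. Because $\psi$ is nonincreasing,
\[
f(G_K)\ge K\rho_1\int_0^1\psi(t)\,dt=K\rho_1(1-s+s\ln s).
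\]
Now use $K\rho_1\ge f(O_K)$.

For (b), take $R=\ln K/\ln\ln K$ in \eqref{eq:master}. Then $\ln R\sim\ln\ln K$ and $R/\ln R=o(\ln K/\ln\ln K)$, while $\delta\le s-1$.
\end{proof}

The next theorem shows that $1/(1+e)$ and the factor in (b) are asymptotically exact. Let $b_K(s)$ be the infimum of $f(G_K)/f(O_K)$ over all $K$-submodular $f$ and all choices of $G_K$ and $O_K$ for which $\kappa\le s$.

\begin{Theorem}\label{thm:sharp}
As $K\to\infty$, we have $b_K(1)\to1/(1+e)$, and for each fixed $s>1$,
\[
b_K(s)\sim\frac{\ln\ln K}{(s-1)\ln K}.
\]
For fixed $s\ge1$ and large $K$, these asymptotic values are attained on a family of $2^K$ objectives with $3K$ actions and $\hat\sigma\le s$. If a randomized algorithm makes at most $Q$ evaluations of a uniformly random member of this family, it returns a string of value greater than $f(G_K)$ with probability at most $(Q+1)2^{-K/2}$.
\end{Theorem}

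\begin{proof}
The lower bounds on $b_K(s)$ are Theorems~\ref{thm:main} and~\ref{thm:curv}(b). It remains to construct the family.

\emph{Step 1: Parameters.}
Put $\delta=s-1$ and $n=\lfloor K/\ln^3K\rfloor$. If $\delta=0$, let $C=e$ and $r_0=1$. If $\delta>0$, let $C=\ln n$ and $r_0=(C\ln C)/\delta$. The maximum of $C\ln y-y$ is $C\ln C-C$, so in both cases
\begin{equation}\label{eq:log}
C\ln y\le y+\delta r_0\qquad(y>0).
\end{equation}
Let $r_i=1/i$ for $1\le i<n$, and $r_i=0$ for $i\ge n$. Define
\[
\gamma_i=\sum_{l=0}^{i-1}r_l,\qquad B=\gamma_n+C\ln n.
\]
Then $\gamma_n=r_0+\ln n+O(1)$ and $\ln n\sim\ln K$, so $\gamma_n/B$ has the asymptotic value stated in the theorem. Also $B=O(\ln^2K)$. Take $K$ large enough that $n\ge2$, $r_0\ge1$, and $2nB\le K$. The sequence $(r_i)$ is then nonincreasing. We build objectives with greedy value $\gamma_n$ and optimal value $B$.

\emph{Step 2: Regular strings.}
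The actions are $g_1,\ldots,g_K$ and $z_{l,b}$ for $1\le l\le K$ and $b\in\{0,1\}$. Write $G_j=(g_1,\ldots,g_j)$. A \emph{head} is a concatenation of zero or more of the strings $G_1,\ldots,G_K$, in any order and with repetitions allowed. A \emph{tail} is a string $(z_{1,b_1},\ldots,z_{m,b_m})$ with $m\ge0$. A string is \emph{regular} if it is a head followed by a tail. Prefixes of regular strings are regular. Whether an action extends a nonempty regular string to a regular string depends only on that action and the last action of the string.

The \emph{level} $\lambda(X)$ of a head $X$ is the largest $l$ such that $g_l$ occurs in $X$, with $\lambda(\varnothing)=0$. A head splits uniquely at the occurrences of $g_1$, so we may define $c(\varnothing)=0$ and
\[
c(G_j\oplus X)=c(X)+jr_{\lambda(X)}+\delta\gamma_j.
\]
With $\bar\lambda(X)=\min\{\max\{\lambda(X),1\},n\}$, we have
\begin{equation}\label{eq:cost}
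c(X)\ge|X|\,r_{\lambda(X)},\qquad c(X)\ge C\ln\bar\lambda(X).
\end{equation}
Both follow by induction. For the first, prepending $G_j$ cannot increase $r_{\lambda(X)}$. For the second, suppose that prepending $G_j$ increases $\bar\lambda$. Then $\lambda(X)<n$, and the new value of $\bar\lambda$ is at most $j$. The cost grows by at least $j/\bar\lambda(X)+\delta r_0$, which is at least $C\ln(j/\bar\lambda(X))$ by \eqref{eq:log}.

For a head $X$ and an integer $t\ge0$, let
\[
u(X,t)=B-c(X)-(K-|X|-t)\,r_{\lambda(X)}.
\]
We need two properties of $u$. First,
\begin{equation}\label{eq:u1}
u(X,t)\le\gamma_{\lambda(X)}\quad\text{if }t\le K/2.
\end{equation}
Indeed, if $\lambda(X)<n$, the first part of \eqref{eq:cost} gives $u(X,t)\le B-(K-t)/n\le0$. If $\lambda(X)\ge n$, the second part gives $u(X,t)\le B-C\ln n=\gamma_n$. Second, if $j+|X|+t\le K$, then
\begin{equation}\label{eq:u2}
u(G_j\oplus X,t)\ge u(X,t)-\delta\gamma_j,
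\end{equation}
because the left side minus the right side equals $(K-j-|X|-t)(r_{\lambda(X)}-r_{\lambda(G_j\oplus X)})$.

\emph{Step 3: The objective.}
Fix $x\in\{0,1\}^K$. Let $P$ be a regular string with head $X$ of level $\lambda$ and tail $(z_{1,b_1},\ldots,z_{m,b_m})$. Let $t=t(P)$ be the length of the longest common prefix of $(b_1,\ldots,b_m)$ and $x$, and put
\[
v(P)=\max\{\gamma_\lambda,u(X,t)\}.
\]
We define $f=f_x$ through its gains. All gains at a string that is not regular are zero. At $P$ they are
\begin{align*}
\Delta(g_l\,|\,P)&=\begin{cases}r_\lambda,&m=0\text{ and }l>\lambda,\\0,&\text{otherwise},\end{cases}\\
\Delta(z_{l,b}\,|\,P)&=\begin{cases}r_\lambda,&l>m+1,\\v(P\oplus(z_{l,b}))-v(P),&l=m+1,\\0,&l\le m.\end{cases}
\end{align*}
Appending $z_{m+1,b}$ increases $t$ by $0$ or $1$. Hence all gains at $P$ lie in $[0,r_\lambda]$.

Along a head, the level rises in unit steps. The gain is $r_\lambda$ when the level rises from $\lambda$, and zero otherwise. So $f(X)=\gamma_{\lambda(X)}$, which equals $v(X)$ by \eqref{eq:u1}. It follows that $f=v$ on all regular strings.

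Now let $N$ be any string, and let $P$ be its longest regular prefix. Either $f(N)=v(P)$, or $P$ is followed in $N$ by an action $a$ of gain $r_\lambda>0$ and
\begin{equation}\label{eq:exit}
f(N)=v(P)+r_\lambda=\max\{\gamma_{\lambda+1},u(X,t+1)\}.
\end{equation}
In the latter case, $|X|+t+1\le|N|$.

\emph{Step 4: Submodularity and values.}
The gains are nonnegative. To prove \eqref{eq:sub}, it suffices to show that no gain increases when one action is appended. This is clear if the longer string is not regular, so suppose that it is regular.

If the appended action is some $g_l$, both strings are heads. The level does not decrease, so the gains of the $g$-actions, and of $z_{l',b}$ with $l'>1$, do not increase. The gain of $z_{1,b}$ is zero at every head by \eqref{eq:u1}.

If the appended action is $z_{m+1,b}$, the level is unchanged. The only actions that can now have positive gain are the $z_{l,b'}$ with $l>m+1$. Their gain was $r_\lambda$ and is now at most $r_\lambda$. Thus $f$ is $K$-submodular.

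At $G_i$, the action $g_{i+1}$ has the largest gain, namely $r_i$. Hence $G_K$ is a greedy strategy, with $f(G_i)=\gamma_i$ and $f(G_K)=\gamma_n$. Since $u(X,t)\le B$ whenever $|X|+t\le K$, Step 3 shows that $f\le B$ on feasible strings. The tail $(z_{1,x_1},\ldots,z_{K,x_K})$ has value $u(\varnothing,K)=B$, and we take it as $O_K$.

\emph{Step 5: Curvature.}
We show that
\begin{equation}\label{eq:goal}
f(G_j\oplus N)\ge f(N)-\delta\gamma_j
\end{equation}
whenever $j\ge1$ and $j+|N|\le K$. This gives $\hat\sigma\le s$.

Let $P$ be the longest regular prefix of $N$, with $X,\lambda,m,t$ as in Step 3. If $P$ is empty, then $f(N)\le r_0\le\gamma_j\le f(G_j\oplus N)$. Otherwise, $P'=G_j\oplus P$ is the longest regular prefix of $G_j\oplus N$. It has the same tail as $P$, and its level is $\lambda'=\max\{j,\lambda\}$. By \eqref{eq:u2}, $v(P')\ge v(P)-\delta\gamma_j$, which proves \eqref{eq:goal} when $f(N)=v(P)$.

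There remains the case \eqref{eq:exit}. If $a=z_{l,b}$, then $l>m+1$, so $a$ has gain $r_{\lambda'}$ at $P'$ and
\[
f(G_j\oplus N)=\max\{\gamma_{\lambda'+1},u(G_j\oplus X,t+1)\}.
\]
Since $j+|X|+t+1\le K$, \eqref{eq:goal} follows from \eqref{eq:u2}. If $a=g_l$, then $m=0$, $l>\lambda$, and $f(N)=\gamma_{\lambda+1}$. For $j>\lambda$, we have $f(G_j\oplus N)\ge\gamma_j\ge\gamma_{\lambda+1}$. For $j\le\lambda$, we have $\lambda'=\lambda$ and $f(G_j\oplus N)=\gamma_{\lambda+1}$. This proves \eqref{eq:goal}.

\emph{Step 6: Other algorithms.}
We use a standard indistinguishability argument, as in \cite{NW}. Define $f_*$ as in Step 3, but with $v(P)=\gamma_\lambda$. This function does not depend on $x$ and is at most $\gamma_n$. By \eqref{eq:u1}, $f_x(N)=f_*(N)$ unless the longest regular prefix $P$ of $N$ has $t(P)>K/2$. For fixed $N$ and uniform $x$, that event has probability at most $2^{-K/2}$.

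Fix the random choices of the algorithm and run it on $f_*$. Its queries and its output form at most $Q+1$ strings. With probability at least $1-(Q+1)2^{-K/2}$, the function $f_x$ agrees with $f_*$ on all of them. The run on $f_x$ is then identical, and its output has value at most $\gamma_n$. Averaging over the random choices completes the proof.
\end{proof}

\emph{Remarks}
\begin{itemize}
\item If $f$ is $K$-GO-concave, we may list every stage in Theorem~\ref{thm:main}. Then all $d_k=1$ and $\beta=(1/\bar\eta)(1-(1-\bar\eta/K)^K)$. The choices $\bar\eta=1$ and $\bar\eta=\eta$ recover the two main theorems of \cite{LCP}.

\item The factor $(1-e^{-\bar\eta})/\bar\eta$ needs only every second inequality. Suppose that $i_p=K-1$ and all $d_k\le2$, and put $w=\bar\eta/K$. Each term of the product in $\beta$ is either $1-w<e^{-w}$ or $(1-w)/(1+w)<e^{-2w}$. Since $\sum_kd_k=K$, we get $\beta>(1-e^{-\bar\eta})/\bar\eta$. The proof of the bound $\beta$ does not use $\kappa\le1$. Products of a similar form occur in the analysis of multi-pass threshold algorithms \cite{NF}.

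\item The earlier bounds degenerate on the objectives of Theorem~\ref{thm:sharp} with $s=1$. There $f(G_1)=1$ and $f(G_1\oplus\bar O_{K-1})=2$, so $B-2\le\eta\le\eta'\le B$. The factor of \cite{ADP} is therefore $O(1/\ln K)$, and that of \cite{VLCP} is $O(\ln K/K)$. The factor in Theorem~\ref{thm:main} is asymptotically exact.

\item Theorem~\ref{thm:sharp} establishes sharpness for the hypotheses $\kappa\le1$ and $\hat\sigma\le1$. For the smaller class of $K$-postfix monotone objectives, we know only that the best constant lies in $[1/(1+e),1/2]$. For the upper end, give a string with $k$ copies of $g$ and $l$ copies of $o$ the value $(K-1)(k+l)-k(k-1)/2-kl$. The two gains are $K-1-k-l$ and $K-1-k$. So this function is $K$-submodular and, being independent of order, $K$-postfix monotone. The string $(g,\ldots,g)$ is greedy and has half the value of $(o,\ldots,o)$.
\end{itemize}

\section{Applications}

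We revisit the two applications in \cite{ZCPM} and \cite{LCP}, now allowing earlier actions to interfere with later ones. In each case $\bbA$ is finite, and we derive a condition on the parameters under which Theorem~\ref{thm:main} applies. We do not claim that $1/(1+e)$ is tight for these particular models.

Both objectives have the form
\begin{equation}\label{eq:form}
f(M)=\sum_{i=1}^n\Phi(H_i(M)),
\end{equation}
where $\Phi$ is concave and nondecreasing, $\Phi(0)=0$, and $H_i(\varnothing)=0$. For $H,h\ge0$, the difference $\Phi(H+h)-\Phi(H)$ is nonnegative, nonincreasing in $H$, and nondecreasing in $h$. Hence $f$ is $K$-submodular if every $H_i$ is. Likewise, $f$ is $K$-postfix monotone if every $H_i$ is.

\subsection{Task Assignment Problem}

A task consists of $n$ subtasks, and one agent is deployed at each stage. Working undisturbed, agent $a$ has intensity $q_i(a)\ge0$ on subtask $i$. Deploying $a$ reduces the intensity of an agent $b$ deployed $t$ stages later by $w_i^t(a,b)\ge0$. We assume that $w_i^t(a,b)$ is nondecreasing in $t$, as when resistance builds up after a treatment. The intensity at stage $j$ is
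\[
h_i^j=\max\Bigl\{0,\ q_i(a_j)-\sum_{l<j}w_i^{j-l}(a_l,a_j)\Bigr\}.
\]
Stage $j$ completes subtask $i$ with probability $1-\exp(-h_i^j)$, independently of the other stages. The expected fraction of completed subtasks is then \eqref{eq:form} with $H_i=\sum_jh_i^j$ and $\Phi(H)=(1-e^{-H})/n$.

Extending a string adds an interference term and increases every lag, so $H_i$ is $K$-submodular. Prepending $a$ to $N=(b_1,\ldots,b_m)$ preserves the lags within $N$, so
\[
H_i((a)\oplus N)-H_i(N)\ge q_i(a)-\sum_{t=1}^mw_i^t(a,b_t).
\]
Prepending one action at a time, we see that $f$ is $K$-postfix monotone if
\begin{equation}\label{eq:task}
\sum_{t=1}^{K-1}\max_{b\in\bbA}w_i^t(a,b)\le q_i(a)\quad\text{for all }i,a.
\end{equation}
Under \eqref{eq:task}, every greedy strategy attains the factor $1/(1+e)$.

\begin{Remark}
Condition \eqref{eq:task} covers instances outside Theorems~\ref{thm:old1} and~\ref{thm:old2}. Take one subtask and two agents $g,o$, with $q(g)=q(o)=\varepsilon(K-1)$, $w^t(g,\cdot)=\varepsilon$, and $w^t(o,\cdot)=0$. Then \eqref{eq:task} holds and $(g,\ldots,g)$ is greedy. Its ratio to the optimal value tends to $1/2<1-e^{-1}$ as $\varepsilon\to0$. For small $\varepsilon$, the hypotheses of both earlier theorems must therefore fail.
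\end{Remark}

\subsection{Adaptive Measurement Problem}

Let $x\in\bbR^n$ have prior distribution $\mathcal N(0,I)$. Action $a$ spends energy $q_i(a)\in[0,1]$ on coordinate $i$. At stage $j$, we observe each $\sqrt{q_i(a_j)}\,x_i$ in independent zero-mean Gaussian noise of variance
\[
\nu_i^j=1+\sum_{l<j}w_i^{j-l}(a_l).
\]
Here $w_i^t(a)\ge0$ is nondecreasing in $t$ and models sensor damage caused by an earlier measurement. The information gain is \eqref{eq:form} with $H_i=\sum_jq_i(a_j)/\nu_i^j$ and $\Phi(H)=\frac12\ln(1+H)$.

The variances are nondecreasing along every string, so $H_i$ is $K$-submodular. Prepending $a$ to a string $N$ contributes the new term $q_i(a)$. It also raises the variance of the $t$th measurement of $N$ by $w_i^t(a)$. Because energies are at most $1$ and variances are at least $1$, this lowers the corresponding term by at most $w_i^t(a)$. Hence the factor $1/(1+e)$ holds if
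\begin{equation}\label{eq:meas}
\sum_{t=1}^{K-1}w_i^t(a)\le q_i(a)\quad\text{for all }i,a.
\end{equation}

\begin{Remark}
To verify postfix monotonicity up to length $2K-1$ by the same estimate, one must extend the sum in \eqref{eq:meas} to $t=2K-2$. This at least doubles the left side. The increase can be arbitrarily large when the damage accelerates after the horizon, although such damage has no effect on problem \eqref{eq:problem}.
\end{Remark}

\section{Conclusion}

We extended the finite-horizon bounds of \cite{LCP} to objectives for which GO-concavity fails at some or all stages, provided that those stages satisfy a postfix inequality inside the horizon. A reduction to online bidding gives the factor $1/(1+e)$. This constant is sharp under our hypothesis, even for algorithms that make subexponentially many evaluations. For fixed mixed curvature $s>1$, the worst-case factor is asymptotic to $\ln\ln K/((s-1)\ln K)$. Two questions remain open: the exact factor when $\hat\sigma<1$, and the exact constant, between $1/(1+e)$ and $1/2$, for $K$-postfix monotone objectives.

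\end{document}
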